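\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Capacity of an inhibitory network]{The Capacity of a Fully Connected Inhibitory Network: recurrence, transience and changing winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many neurons can stay active in the inhibitory network of Goncalves \cite{Gon} when its $N$ neurons are identical and inhibit one another with a fixed weight $\theta$. We assume that the reset law has all its moments and that the decay speed $\alpha$ and the positive, non-increasing spiking rate $\beta$ satisfy $\alpha(u)\to a$ and $u\beta(u)\to c$ at infinity, with $0<a+c<\infty$. Let $R_k$ be the stationary total spiking rate of $k$ neurons, and let the capacity $K$ be the first $k$ with $\theta R_k\ge a+c$. Every value in $\{1,2,\dots,\infty\}$ occurs, and the network is ergodic for $N\le K$. Suppose now that $N>K$ and $\theta R_K\ne a+c$, and put $\kappa=c/(\theta R_K-a)$. Then exactly $K$ neurons are active at a typical time. The process is null recurrent if $(N-K)(1-\kappa)<1$ and transient if $(N-K)(1-\kappa)>1$, and the $N-K$ largest states, once rescaled, converge in law to an ordered sample of a generalized arcsine law. If $\beta$ is integrable, $K$ neurons win for ever. Otherwise every group of $K$ neurons takes its turn, so that the total spiking rate converges while no individual rate does.
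\end{abstract}

\maketitle

\section{Introduction}

Inhibitory neurons compete, since each spike delays the spikes of the others. This paper asks how many of them can stay active when they are all identical and all connected.

In the model of Cottrell \cite{Cot}, the state of inhibition of a neuron decreases at unit speed. On reaching $0$ the neuron spikes, restarts from a random value $Y$ and adds $\theta$ to the states of its neighbors. For the fully connected network the answer is then \emph{all or one}: whatever its size $N$, the network is stable if $\theta<\E(Y)$, and a single neuron survives if $\theta>\E(Y)$ (see Fricker et al.\ \cite{FRST}). More general weights are studied by Karpelevich et al.\ \cite{KMR}, and a version with noisy input by Prasolov \cite{Pra}.

Goncalves \cite{Gon} made the spiking times random: a neuron in state $u$ decays at speed $\alpha(u)$ and spikes at a rate $\beta(u)$ which decreases with $u$. For the fully connected network, her criterion of non-evanescence reads
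\begin{equation}\label{eq:gon}
\|\beta/\alpha\|_\infty\,\big(\E(Y)+(N-1)\theta\big)<1 .
\end{equation}
For fixed $\theta$ it fails when $N$ is large. To our knowledge, what happens then has not been studied for rates which vanish at infinity. The perfect simulation results of \cite{Gon}, and the later ones of \cite{GG,GM}, rely on rates bounded away from zero, for which no neuron can be silenced.

We work under the assumption that $\alpha(u)\to a$ and $u\beta(u)\to c$, with $0<a+c<\infty$, and that $Y$ has all its moments. Two features of Cottrell's model are lost. The spiking rates no longer solve a linear system in general, and a heavily inhibited neuron can come back in one jump. When $c>0$ such jumps remain visible on the fluid scale.

We first define the \emph{capacity} $K$ as the first size $k$ at which the stationary total spiking rate $R_k$ satisfies $\theta R_k\ge a+c$, and we prove that the network is ergodic for $N\le K$. Our results for $N>K$ assume that $\theta R_K>a+c$. In that case there is no invariant probability, exactly $K$ neurons are active at a typical time, and the total rate is $R_K$, however many neurons are added.

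Our main result is a second transition. With $\kappa=c/(\theta R_K-a)$, the network is null recurrent when $(N-K)(1-\kappa)<1$ and transient when $(N-K)(1-\kappa)>1$. We then find the limit law of the states of the $N-K$ losers, and we show that the winners are eventually fixed if and only if $\beta$ is integrable. When it is not, every group of $K$ neurons takes over infinitely often, even if the process is transient. We leave open two equality cases, namely $\theta R_K=a+c$, and recurrence when $c>0$ and $(N-K)(1-\kappa)=1$.

Lastly we compute or estimate $K$. We give a family in which all thresholds are explicit, and we show that every capacity occurs. For Cottrell's constant drift and bounded resets, we prove that $K$ is finite for \emph{every} $\theta>0$ when $\beta$ decays faster than $1/u$ and at most exponentially.

Some of the tools are borrowed. Averaging over the sub-networks which live at infinity is the method of induced chains \cite{FMM}, and we use it in the form of the average Lyapunov functions of stochastic persistence theory (see Bena\"im \cite{Ben}). The Lyapunov function of Section 4 is suggested by the intertwining between saw-tooth and Bessel processes of Carmona et al.\ \cite{CPY}. For independent renewal processes, the counterparts of our threshold and of our limit law are classical (Hawkes \cite{Haw}, and the Dynkin--Lamperti theorem \cite[XIV.3]{Fel}). Here the losers are not independent, and they exchange roles with the winners.

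Section 2 presents the model and a Doeblin condition. Section 3 introduces the capacity, and Section 4 separates recurrence from transience. Section 5 describes the winners and the losers, and Section 6 contains the computations of the capacity.

\section{The model}

\subsection{Description of the model}
The state of the network is $X_t=(X^1_t,\dots,X^N_t)\in\R_+^N$. Between spikes each coordinate solves $\dot u=-\alpha(u)$, and a coordinate which reaches $0$ stays there until the next spike. We therefore put $\alpha(0)=0$, although $\alpha(0+)$ may be positive. Neuron $i$ spikes at rate $\beta(X^i_{t-})$. Its state is then reset to an independent variable $Y$ of law $F$, and all other states increase by $\theta>0$. The parameters $\alpha,\beta,F,\theta$ do not depend on $N$. The following assumption is in force throughout.

\begin{ass}\label{A1}
The function $\alpha$ is bounded, continuous and positive on $(0,\infty)$. The function $\beta$ is continuous, positive and non-increasing on $[0,\infty)$. The law $F$ on $\R_+$ has finite moments of all orders. The limits
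$$a=\lim_{u\to\infty}\alpha(u),\qquad c=\lim_{u\to\infty}u\beta(u)$$
exist and $0<a+c<\infty$.
\end{ass}

We write $|x|=\sum_i x_i$, and $x_{(1)}\le\dots\le x_{(N)}$ for the ordered coordinates. The flow preserves this order. Let $P_t$ be the semigroup, $N^i_t$ the number of spikes of $i$ up to time $t$, and $\bar N_t=\sum_iN^i_t$. We fix $y_0$ with $F([0,y_0])>0$. The positive constants $C,\varepsilon$ may depend on $N$ and change from line to line.

Since $|X_t|-|X_0|$ is dominated by a compound Poisson process with rate $N\beta(0)$ and jumps $Y+N\theta$,
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}|X_t|/t<C\ \text{ a.s.},\qquad \E_x\sup_{s\le t}|X_s|^n\le C_{n,x}(1+t)^n .
\end{equation}

Let $\Delta_{i,y}f(x)$ be the increment of $f$ when $i$ spikes with reset $y$, and let $\dot f$ be the right derivative of $f$ along the flow. We call $f$ \emph{admissible} if it is continuous, if along the flow it is locally Lipschitz and right differentiable, and if $f,\dot f$ grow at most polynomially. For such $f$, the process $f(X_t)-\int_0^tGf(X_s)ds$ is a martingale, where
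$$Gf(x)=\dot f(x)+\sum_i\beta(x_i)\int\Delta_{i,y}f(x)\,F(dy).$$
We measure how fast $f$ varies by
$$\T f(x)=|\dot f(x)|+\sum_i\beta(x_i)\int(1+y)^2|\Delta_{i,y}f(x)|\,F(dy).$$
As $u\beta(u)$ is bounded, $\T f$ is bounded when $f$ is Lipschitz. For bounded admissible $\psi$, the product rule gives
\begin{equation}\label{eq:product}
|G(f\psi)-fG\psi|\le\|\psi\|_\infty\T f .
\end{equation}
Finally we set
\begin{gather*}
\Lambda(x)=\sum_i\beta(x_i),\qquad g(u)=\alpha(u)+(u+\theta-\E(Y))\beta(u),\\
h_i(x)=Gx_i=\theta\Lambda(x)-g(x_i),\qquad h=\sum_ih_i=G|x|,\qquad b=\theta\Lambda-a .
\end{gather*}
These functions are bounded, and $g(u)\to a+c$ at infinity.

\begin{definition}
The network is \emph{ergodic} if it is positive Harris recurrent and $P_t(x,\cdot)$ converges in total variation to its invariant probability for all $x$. It is \emph{recurrent} (non-evanescent in \cite{Gon}) if some compact set is almost surely visited at arbitrarily large times, from every $x$. It is \emph{null recurrent} if it is recurrent and has no invariant probability. It is \emph{transient} if $|X_t|\to\infty$ almost surely, from every $x$.
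\end{definition}

\subsection{Doeblin condition and balance equation}
A Doeblin condition for the jump chain is given in \cite{Gon} when $F$ has a density. The same ordered spikes give the following version, which needs no regularity.

\begin{lemma}\label{lem:doeblin}
Let $A\subset\{1,\dots,N\}$ be non-empty and $L<\infty$. There is $\varepsilon>0$ such that $P_1(x,\cdot)\ge\varepsilon\nu$ whenever $x_i\le L$ for all $i\in A$, where the probability $\nu$ depends only on $A$ and $(x_j)_{j\notin A}$.
\end{lemma}

\begin{proof}
Consider the event that during $[0,1]$ the neurons of $A$ spike once each, in increasing order, and no other spike occurs. On this event $X_1$ is a function of the spike times, the resets and $(x_j)_{j\notin A}$. The density of the times and resets with respect to $ds\otimes F^{\otimes|A|}$, on the ordered simplex, is at least $e^{-N\beta(0)}\beta(L+N\theta)^{|A|}$. Take for $\nu$ the normalized image of this reference measure.
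\end{proof}

With $A=\{1,\dots,N\}$, we see that $P_1$ is irreducible and that compact sets are small. There is thus at most one invariant probability. When it exists we call it $\pi_N$. It is exchangeable, and we put
$$R_N=\pi_N(\Lambda),\qquad R_0=0 .$$

\begin{lemma}\label{lem:balance}
Suppose that $\pi_N$ exists. Then $\pi_N(GV)=0$ for every admissible $V$ with $\T V$ bounded. In particular
\begin{equation}\label{eq:balance}
\theta R_N=\int g(x_1)\,\pi_N(dx).
\end{equation}
\end{lemma}

\begin{proof}
The function $V_n=n\tanh(V/n)$ is bounded and $|GV_n|\le\T V$, so $\pi_N(GV_n)=0$. Since $GV_n\to GV$ pointwise, dominated convergence applies. For \eqref{eq:balance} take $V=x_1$.
\end{proof}

\section{Foster--Lyapunov conditions and the capacity}

\subsection{Neurons at infinity}
We extend the process to the compact space $\bar E=[0,\infty]^N$. A neuron in state $\infty$ stays there and never spikes, and we put $\beta(\infty)=0$, $g(\infty)=a+c$. The flow is jointly continuous on $\bar E$ and the jump part of $G$ is a bounded operator on $C(\bar E)$. So the extended process is Feller, and its generator has the same domain as that of the flow.

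The set $A$ of neurons with a finite state never changes, and these neurons form a network of size $|A|$. Hence the invariant probabilities on $\bar E$ are the mixtures of the measures $\pi_A$, defined when $\pi_{|A|}$ exists or $A=\emptyset$, under which $(x_i)_{i\in A}$ has law $\pi_{|A|}$ and the other coordinates are infinite. By \eqref{eq:balance}, if $|A|=k$,
\begin{equation}\label{eq:means}
\pi_A(\Lambda)=R_k,\qquad \pi_A(h)=(N-k)(\theta R_k-a-c).
\end{equation}

Put $\bar P_T=\frac1T\int_0^TP_t\,dt$ and $\Pi_t=\frac1t\int_0^t\delta_{X_s}ds$. We use two standard facts about Feller processes on a compact metric space. Every limit point of $\bar P_{T_n}(x^n,\cdot)$ with $T_n\to\infty$ is invariant, whatever the points $x^n$. Almost surely, every limit point of $\Pi_t$ is invariant \cite[Theorem 2.1]{Ben}.

Let $\mathcal D$ be the set of $\psi\in C(\bar E)$ which are Lipschitz and right differentiable along the flow, with $\dot\psi$ bounded. It contains the domain of the generator. For $\psi\in\mathcal D$, the bounded function $G\psi$ has mean zero under every invariant probability, $\bar P_TG\psi\to0$ uniformly, and $\Pi_t(G\psi)\to0$ almost surely by the law of large numbers for martingales. So in the two limits above, a function of
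$$\mathcal C=C(\bar E)+G\mathcal D$$
may be treated as if it were continuous. This takes care of a possible jump of $\alpha$ at $0$. Indeed $h\in\mathcal C$, because $h+G\sum_ie^{-x_i}$ is continuous.

For $\varphi\in C(\bar E)$, the function $\psi_T=\int_0^T(1-t/T)P_t\varphi\,dt$ is in the domain of the generator, and
\begin{equation}\label{eq:corrector}
\varphi+G\psi_T=\bar P_T\varphi .
\end{equation}

\begin{lemma}\label{lem:average}
Let $\mathcal K\subset\bar E$ be a closed set which the process cannot leave. Let $\varphi\in\mathcal C$ satisfy $\pi_A(\varphi)<0$ for all $\pi_A$ carried by $\mathcal K$. Then there are $\psi\in\mathcal D$ and $\varepsilon>0$ such that $\varphi+G\psi\le-\varepsilon$ on a neighborhood of $\mathcal K$.
\end{lemma}

\begin{proof}
We may suppose that $\varphi$ is continuous. If $\max_{\mathcal K}\bar P_T\varphi\ge0$ for all $T$, a limit point gives an invariant probability $\mu$ on $\mathcal K$ with $\mu(\varphi)\ge0$, which is excluded. So the continuous function \eqref{eq:corrector} is negative on $\mathcal K$ for some $T$.
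\end{proof}

\subsection{Up to the capacity}

\begin{theorem}\label{th:ergodic}
Let $N\ge1$. Suppose that for all $1\le k<N$ the measure $\pi_k$ exists and $\theta R_k<a+c$. Then the network of size $N$ is ergodic.
\end{theorem}

\begin{proof}
By \eqref{eq:means} and $a+c>0$, Lemma \ref{lem:average} applies to $h$ and $\mathcal K=\bar E\setminus\R_+^N$. The function $V=|x|+\psi+\|\psi\|_\infty$ is non-negative, $GV$ is bounded, and $GV\le-\varepsilon$ outside a compact subset of $\R^N_+$. Such an inequality outside a closed small set on which $V$ is bounded implies positive Harris recurrence \cite[Theorem 4.2]{MT3}. A positive Harris recurrent process with an irreducible skeleton converges in total variation \cite[Theorem 6.1]{MT2}.
\end{proof}

Thus $R_1,R_2,\dots$ are well defined up to and including the following index.

\begin{definition}
The \emph{capacity} is $K=\inf\{k\ge1:\theta R_k\ge a+c\}\in\{1,2,\dots,\infty\}$.
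\end{definition}

Theorem \ref{th:ergodic} says that all networks of size $N\le K$ are ergodic.

\subsection{Beyond the capacity}
From here to the end of Section 5, the process starts from an arbitrary point of $\R_+^N$ and we make the following assumption.

\begin{ass}\label{A2}
$N>K$ and $\theta R_K>a+c$.
\end{ass}

We put
$$m=N-K,\qquad v=\theta R_K-a>0,\qquad\kappa=c/v\in[0,1),\qquad D=m(1-\kappa),$$
and we call $\mathcal M$ the set of mixtures of the $\pi_A$ with $|A|=K$. By \eqref{eq:means},
\begin{equation}\label{eq:meansK}
\mu(b)=v,\qquad\mu(h)=vD\qquad(\mu\in\mathcal M).
\end{equation}
The next result says that exactly $K$ neurons are active at a typical time.

\begin{theorem}\label{th:capacity}
Under Assumptions \ref{A1} and \ref{A2} there is no invariant probability on $\R_+^N$. Almost surely, every limit point of $\Pi_t$ belongs to $\mathcal M$, and $\bar N_t/t\to R_K$.
\end{theorem}

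To prove it we follow the $K$ lowest states. Let
$$U(x)=\sum_{j\le K}x_{(j)}=\min_{|A|=K}\sum_{i\in A}x_i,\qquad h^-(x)=\sum_{j\le K}\big(\theta\Lambda(x)-g(x_{(j)})\big).$$
A set $A$ which attains the minimum still does so along the flow, whence $GU\le h^-$. Also $h^-\in\mathcal C$, since $h^-+G\sum_{j\le K}e^{-x_{(j)}}$ is continuous. By \eqref{eq:balance},
\begin{equation}\label{eq:hminus}
\pi_A(h^-)=(K-k)(\theta R_k-a-c)\qquad(|A|=k\le K).
\end{equation}
This is negative for $k<K$ and zero for $k=K$.

\begin{lemma}\label{lem:Q}
There are $q\in(1,2)$ and $\psi_0\in\mathcal D$, $\psi_0\ge1$, such that $\hat U=U+\psi_0$ and $Q=\hat U^q$ satisfy, on $\R_+^N$,
$$GQ\le C-\varepsilon\hat U^{q-1},\qquad|\Delta_{i,y}Q|\le C(1+y)^2Q .$$
In particular $\E_x\hat U(X_t)=O(t^{1/q})$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:average} to $h^-$ and $\mathcal K=\{U=\infty\}$, and add a constant to get $\psi_0\ge1$. Then $G\hat U$ is bounded, and $G\hat U\le-\varepsilon$ when $U$ is large. We have
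$$-\min(x_i,U)\le\Delta_{i,y}U\le y+K\theta .$$
This gives the bound on $\Delta_{i,y}Q$, and also $(\Delta_{i,y}U)^2\le x_iU+(y+K\theta)^2$. Hence
\begin{equation}\label{eq:bracket}
\sum_i\beta(x_i)\int\big[(\Delta_{i,y}U)^2+(\Delta_{i,y}\hat U)^2\big]F(dy)\le C\hat U .
\end{equation}
For $z\ge-1$ we have $(1+z)^q\le(1+z)(1+(q-1)z)=1+qz+(q-1)z^2$. Therefore $GQ\le\hat U^{q-1}(qG\hat U+C(q-1))$ with $C$ independent of $q$, and we take $q$ close to $1$. The last claim follows from $\E_xQ(X_t)\le Q(x)+Ct$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:capacity}]
Suppose that $\pi_N$ exists for some $N>K$, and take the smallest such $N$. The measures $\pi_A$ carried by $\bar E\setminus\R_+^N$ then have $|A|\le K$. By \eqref{eq:means} and \eqref{eq:hminus}, they all give a negative mean to $(N+1)h^--h$. Lemma \ref{lem:average} provides $\psi$ such that
$$W=|x|-(N+1)U-\psi$$
satisfies $GW\ge\varepsilon$ outside a compact set. Let $V=(W-n)_+$, with $n$ larger than the maximum of $W$ on that set. Then $\T V$ is bounded and $GV\ge\varepsilon\one_{\{V>0\}}$, so $\pi_N(V>0)=0$ by Lemma \ref{lem:balance}.

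However, from any point and with positive probability, the only spikes in $[0,1]$ are $l$ rounds in which the neurons $1,\dots,K$ spike in turn with resets at most $y_0$. Then $U(X_1)\le K(y_0+K\theta)$ and $|X_1|\ge l\theta-\|\alpha\|_\infty$, so that $V(X_1)>0$ for large $l$. This contradicts $\pi_NP_1=\pi_N$.

It follows that, for any $N>K$, an invariant probability $\mu$ on $\bar E$ is a mixture of the $\pi_A$ with $|A|\le K$. By \eqref{eq:hminus},
\begin{equation}\label{eq:crit}
\mu\in\mathcal M\iff\mu(h^-)\ge0 .
\end{equation}
Consider the martingale $\mathsf m_t=U(X_t)-U(x)-\int_0^tGU(X_s)ds$. By \eqref{eq:bracket} and Lemma \ref{lem:Q}, $\E\int_0^\infty(1+t)^{-2}d\langle\mathsf m\rangle_t<\infty$, so $\mathsf m_t/t\to0$ almost surely. Since $t\,\Pi_t(h^-)\ge-U(x)-\mathsf m_t$, all limit points of $\Pi_t$ lie in $\mathcal M$. Finally, almost surely,
\begin{equation}\label{eq:rates}
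N^i_t/t=\Pi_t(\beta(x_i))+o(1),
\end{equation}
and summing over $i$ gives $\bar N_t/t\to R_K$.
\end{proof}

\section{Recurrence and transience}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $(N-K)(1-\kappa)<1$, the network is null recurrent.
\item If $(N-K)(1-\kappa)>1$, the network is transient.
\end{enumerate}
\end{theorem}

\begin{remark}
The following picture guides the proof but is not used in it. A loser climbs at speed $v$ and falls back at rate about $c/u$. Multiplying such a saw-tooth process by an exponential variable links it to a squared Bessel process of dimension $2(1-\kappa)$, see \cite{CPY}. Dimensions add, so the $m$ losers should behave like a Bessel process of dimension $2D$. We must account for the fluctuations of the winners, and for the long periods during which fewer than $K$ neurons are active.
\end{remark}

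\subsection{A family of test functions}
For $s>0$ let $\phi_s(x)=\prod_{i=1}^N(1+sx_i)^{-1}$.

\begin{lemma}\label{lem:phi}
There is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that, for all $s>0$ and $x\in\R_+^N$,
$$\T\phi_s\le Cs\phi_s,\qquad|G\phi_s+sh\phi_s+bs^2\partial_s\phi_s|\le\omega(s)s\phi_s .$$
\end{lemma}

\begin{proof}
Put $w_j=(1+sx_j)^{-1}$. Then $\dot\phi_s=s\phi_s\sum_j\alpha(x_j)w_j$ and $s\partial_s\phi_s=-\phi_s\sum_j(1-w_j)$. A spike of $i$ with reset $y$ multiplies $\phi_s$ by $(1+sx_i)\rho$, where
$$\rho=(1+sy)^{-1}\prod_{j\ne i}(1+s\theta w_j)^{-1}.$$
With $\sigma=s(y+\theta\sum_{j\ne i}w_j)$ we have $1-\sigma\le\rho\le(1+\sigma)^{-1}$. So $\Delta_{i,y}\phi_s/\phi_s$ lies in $[-\sigma,sx_i]$, and it differs from $sx_i-\sigma$ by at most $sx_i\sigma+\sigma^2$. Since $u\beta(u)$ is bounded, we obtain the first bound and, uniformly in $x$,
\begin{align*}
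\frac{G\phi_s}{s\phi_s}&=\sum_jw_j\big(\alpha(x_j)+\theta\beta(x_j)-\theta\Lambda\big)+\sum_j\beta(x_j)(x_j-\E(Y))+O(s)\\
&=-h+b\sum_j(1-w_j)+\sum_j\frac{sx_j}{1+sx_j}\big(a-\alpha(x_j)-\theta\beta(x_j)\big)+O(s).
\end{align*}
The last sum tends to $0$ with $s$, uniformly in $x$, because $a-\alpha-\theta\beta$ is bounded and vanishes at infinity. The first bound shows that $\omega$ can be taken bounded.
\end{proof}

Let $\mathcal E_1,\dots,\mathcal E_N$ be independent exponential variables of mean $1$, and let $S_x=\sum_ix_i\mathcal E_i$, so that $\phi_s(x)=\E e^{-sS_x}$. For $r>0$ and $M\ge1$ define
$$H_r(M,x)=\E(M+S_x)^{-r}=\frac1{\Gamma(r)}\int_0^\infty e^{-Ms}\phi_s(x)s^{r-1}ds .$$
In this section constants may depend on $r$, but not on $M$. By Lemma \ref{lem:phi},
\begin{equation}\label{eq:slow}
\T H_r(M,\cdot)\le CH_{r+1}(M,\cdot)\le\frac CMH_r(M,\cdot).
\end{equation}

Fix $r\in(0,q)$, $r\ne1$. Write $H=H_r(M,\cdot)$ and $J=MH_{r+1}(M,\cdot)$, so that $0\le J\le H$. The main part of our Lyapunov function is
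$$f(x)=\frac{\E(M+S_x)^{1-r}}{1-r}=\frac{M^{1-r}}{1-r}+\frac1{\Gamma(r)}\int_0^\infty e^{-Ms}(1-\phi_s(x))s^{r-2}ds .$$
An integration by parts gives $\Gamma(r)^{-1}\int_0^\infty e^{-Ms}s^r\partial_s\phi_s\,ds=-r(H-J)$. Hence Lemma \ref{lem:phi} yields
\begin{equation}\label{eq:Gf}
|Gf-hH+rb(H-J)|\le\frac1{\Gamma(r)}\int_0^\infty\omega(s)e^{-Ms}\phi_ss^{r-1}ds\le\omega_MH,
\end{equation}
where $\omega_M=\Gamma(r)^{-1}\int_0^\infty\omega(s/M)e^{-s}s^{r-1}ds\to0$ as $M\to\infty$. The last step is Chebyshev's inequality for monotone functions, since $\omega$ increases and $\phi_s$ decreases with $s$.

\subsection{Two corrections}
The first correction replaces $h$ and $b$ by their averages where $U$ is not too large.

\begin{lemma}\label{lem:psi}
Let $\varphi\in\mathcal C$ satisfy $\mu(\varphi)=0$ for all $\mu\in\mathcal M$. There is $C_\varphi$ such that, for all $\eta,L>0$, some $\psi\in\mathcal D$ satisfies $|\varphi+G\psi|\le\eta+C_\varphi\one_{\{U>L\}}$ on $\R_+^N$.
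\end{lemma}

\begin{proof}
We may suppose that $\varphi$ is continuous. If $U(x)\le L$, then $GU\le h^-$ gives $\bar P_Th^-(x)\ge-L/T$. By \eqref{eq:crit}, all limit points of $\bar P_{T_n}(x^n,\cdot)$ with $U(x^n)\le L$ and $T_n\to\infty$ lie in $\mathcal M$. So $\bar P_T\varphi\to0$ uniformly on $\{U\le L\}\cap\R_+^N$. Use \eqref{eq:corrector}, with $C_\varphi=\|\varphi\|_\infty$.
\end{proof}

The second correction pays for the error made where $U$ is large.

\begin{lemma}\label{lem:Xi}
There are $C_1,c_1>0$ such that, for every $M\ge1$, some admissible $\Xi\ge0$ satisfies $G\Xi\le(C_1-c_1U^{q-1})H$.
\end{lemma}

\begin{proof}
For a constant $B\ge1$ and $z\ge1$, put $M_z=M+Bz^{1/q}$ and $\Theta(z,x)=zH_r(M_z,x)$. We take $\Xi(x)=\Theta(Q(x),x)$. The derivative of $\Theta$ in $z$ is
\begin{align*}
\Theta'(z,x)&=H_r(M_z,x)-\frac rqBz^{1/q}H_{r+1}(M_z,x)\\
&=\E\Big[(M_z+S_x)^{-r}\Big(1-\frac rq\,\frac{Bz^{1/q}}{M_z+S_x}\Big)\Big].
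\end{align*}
It decreases with $z$ and lies between $(1-r/q)H_r(M_z,x)$ and $H_r(M_z,x)$. By \eqref{eq:slow},
$$\T\Theta(z,\cdot)+z\,\T\Theta'(z,\cdot)\le C\frac z{M_z}H_r(M_z,\cdot)\le\frac CBz^{1-1/q}H_r(M_z,\cdot),$$
with $C$ independent of $B$. Now fix $x$ and $z=Q(x)$. For a jump from $x$ to $x'$, concavity in $z$ gives
$$\Xi(x')-\Xi(x)\le\Theta(z,x')-\Theta(z,x)+\Theta'(z,x')\big(Q(x')-Q(x)\big).$$
We replace $\Theta'(z,x')$ by $\Theta'(z,x)$ and bound the difference using $|\Delta_{i,y}Q|\le C(1+y)^2z$. By Lemma \ref{lem:Q},
\begin{align*}
G\Xi(x)&\le\Theta'(z,x)GQ(x)+\T\Theta(z,\cdot)(x)+Cz\,\T\Theta'(z,\cdot)(x)\\
&\le\Big(C-\big(\varepsilon(1-r/q)-C/B\big)\hat U(x)^{q-1}\Big)H_r(M_z,x).
\end{align*}
Fix $B$ so large that $\varepsilon(1-r/q)>C/B$. As $H_r(M_z,x)\le H(x)$, it remains to bound $H_r(M_z,x)/H(x)$ from below, uniformly in $M$ and $x$.

Let $u=x_{(K)}$. Since $M_z=M+B\hat U(x)\le C(M+u)$, it suffices to bound $H_r(M+u,x)/H_r(M,x)$ from below, and we may suppose that $u>0$. This ratio is the mean of $e^{-us}$ under the probability proportional to $e^{-Ms}\phi_s(x)s^{r-1}ds$. Because $N>K$, two coordinates of $x$ are at least $u$, so $(1+su)^2e^{-Ms}\phi_s(x)$ decreases with $s$. Chebyshev's inequality under the probability proportional to $(1+su)^{-2}s^{r-1}ds$ shows that the ratio is at least
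$$\int_0^\infty\frac{e^{-t}t^{r-1}}{(1+t)^2}dt\Big/\int_0^\infty\frac{t^{r-1}}{(1+t)^2}dt ,$$
which is positive since $r<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $r\in(D,1)$ if $D<1$, and $r\in(1,\min(D,q))$ if $D>1$. By \eqref{eq:meansK}, Lemma \ref{lem:psi} applies to $\varphi_1=h-vD$ and $\varphi_2=b-v$. Put $C_2=C_{\varphi_1}+2C_{\varphi_2}$. We choose first $\eta$ and then $L$ so that
$$(4+C_1)\eta\le\tfrac v2|D-r|,\qquad\eta c_1L^{q-1}\ge C_2 .$$
Let $\psi_1,\psi_2$ be given by Lemma \ref{lem:psi}. They do not depend on $M$. Set
$$\tilde f=f+\psi_1H-r\psi_2(H-J).$$
By \eqref{eq:product}, \eqref{eq:slow} and \eqref{eq:Gf},
$$\big|G\tilde f-(h+G\psi_1)H+r(b+G\psi_2)(H-J)\big|\le(\omega_M+C/M)H .$$
For $M$ large enough we get
$$\big|G\tilde f-v(D-r)H-vrJ\big|\le\big(4\eta+C_2\one_{\{U>L\}}\big)H .$$
With Lemma \ref{lem:Xi}, the functions $V_\pm=\pm\tilde f+\eta\Xi$ therefore satisfy
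\begin{equation}\label{eq:Vpm}
GV_\pm\le\pm\big(v(D-r)H+vrJ\big)+\tfrac v2|D-r|H .
\end{equation}

Suppose that $D<1$. Then $V_+$ is bounded below and tends to infinity with $|x|$. Jensen's inequality gives $H\ge(M+|x|)^{-r}$, and $\phi_s\le1/(s|x|)$ gives $J\le M^{1-r}/(r|x|)$. Thus $J/H\to0$ at infinity, and \eqref{eq:Vpm} shows that $GV_+\le0$ outside a compact set $\mathcal K_0$. Enlarge $\mathcal K_0$ so that $\nu(\mathcal K_0)>0$, with $\nu$ given by Lemma \ref{lem:doeblin} for $A=\{1,\dots,N\}$. By supermartingale convergence, almost every path which avoids $\mathcal K_0$ is bounded. By Lemma \ref{lem:doeblin}, almost every bounded path visits $\mathcal K_0$. So $\mathcal K_0$ is hit almost surely from every point, and hence at arbitrarily large times. There is no invariant probability by Theorem \ref{th:capacity}.

Suppose that $D>1$. Then $-f\ge MH$, so $V_-\ge0$ if $M$ is large. By \eqref{eq:Vpm}, $GV_-\le-\frac v2(D-r)H$ everywhere, whence $\E_x\int_0^\infty H(X_t)dt<\infty$. The time spent in each set $\{|x|\le n\}$ is thus finite. From any point of such a set, the process stays in it for one unit of time with probability at least $e^{-N\beta(0)}$. So the set is eventually left for ever.
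\end{proof}

\section{Winners and losers}

\subsection{The states of the losers}
Let $Z_1,\dots,Z_m$ be independent with law $\mathrm{Beta}(1-\kappa,\kappa)$, with $Z_j=1$ if $\kappa=0$. Their moments are $\mu_n=\prod_{j=1}^n(1-\kappa/j)$.

\begin{theorem}\label{th:beta}
Under Assumptions \ref{A1} and \ref{A2}, the ordered states satisfy
$$\frac1{vt}\big(X_t^{(1)},\dots,X_t^{(N)}\big)\longrightarrow\big(0,\dots,0,Z_{(1)},\dots,Z_{(m)}\big)\quad\text{in law as }t\to\infty .$$
\end{theorem}

\begin{proof}
For a list $n=(n_1,\dots,n_l)$ of positive integers with $0\le l\le m$ and sum $d$, put
$$p_n(x)=\sum_{i_1,\dots,i_l\text{ distinct}}x_{i_1}^{n_1}\cdots x_{i_l}^{n_l},\qquad p_\emptyset=1 .$$
We show by induction on $d$ that
\begin{equation}\label{eq:moments}
(vt)^{-d}\,\E_xp_n(X_t)\longrightarrow\gamma_n:=m(m-1)\cdots(m-l+1)\prod_j\mu_{n_j}.
\end{equation}
This is trivial for $d=0$. Let $n^j$ be the list in which $n_j$ is lowered by one, and deleted if it becomes $0$. We claim that
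\begin{equation}\label{eq:Gp}
Gp_n=\sum_j\varphi_jp_{n^j}+o(|x|^{d-1}),\qquad
\varphi_j=\begin{cases}n_jb-c&\text{if }n_j\ge2,\\ h-(l-1)(b-c)&\text{if }n_j=1,\end{cases}
\end{equation}
as $|x|\to\infty$, with a locally bounded error. For $d=1$ this holds with no error. For $d\ge2$ and a monomial $p=\prod_jx_{i_j}^{n_j}$, the function $Gp$ equals, up to $O((1+|x|)^{d-2})$,
$$\sum_j\frac p{x_{i_j}}\Big[n_j\Big(\theta\Lambda-\alpha(x_{i_j})-\theta\sum_k\beta(x_{i_k})\Big)-x_{i_j}\beta(x_{i_j})+\one_{\{n_j=1\}}\E(Y)\beta(x_{i_j})\Big].$$
If the monomial $p/x_{i_j}$ contains $x_i$, a bounded function of $x_i$ in the bracket may be replaced by its limit at infinity, at a cost $o(|x|^{d-1})$. The bracket then becomes $n_jb-c$ if $n_j\ge2$, and $h_{i_j}$ if $n_j=1$. In the second case, summing over $i_j$ gives $h-\sum_{k\ne j}h_{i_k}$, and each $h_{i_k}$ may be replaced by $b-c$. This proves \eqref{eq:Gp}.

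By \eqref{eq:meansK}, the mean $\bar\varphi_j$ of $\varphi_j$ under any $\mu\in\mathcal M$ is $v(n_j-\kappa)$ if $n_j\ge2$, and $(m-l+1)v(1-\kappa)$ if $n_j=1$. In both cases $\bar\varphi_j\gamma_{n^j}=vn_j\gamma_n$. Let $I_t=\int_0^t(\varphi_j(X_s)-\bar\varphi_j)ds$. The ratio $I_t/t$ is bounded and tends to $0$ by Theorem \ref{th:capacity}. Moreover $|Gp_{n^j}|\le C(1+|x|)^{d-2}$, and $Gp_{n^j}=0$ if $d=1$. By \eqref{eq:growth} and the Cauchy--Schwarz inequality,
$$\E_x\int_0^tp_{n^j}(X_s)\,dI_s=\E_x[I_tp_{n^j}(X_t)]-\E_x\int_0^tI_s\,Gp_{n^j}(X_s)\,ds=o(t^d).$$
So $\E_xp_n(X_t)=\sum_j\bar\varphi_j\gamma_{n^j}\int_0^t(vs)^{d-1}ds+o(t^d)$, which is \eqref{eq:moments}.

By \eqref{eq:growth}, the rescaled ordered vectors are tight, their powers are uniformly integrable, and their limit laws have bounded support. By Lemma \ref{lem:Q}, the first $K$ coordinates tend to $0$. On vectors whose first $K$ coordinates vanish, the $p_n$ span the symmetric polynomials in the other $m$ coordinates, which form an algebra separating ordered vectors. Hence \eqref{eq:moments} identifies the limit.
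\end{proof}

\subsection{The identity of the winners}

\begin{theorem}\label{th:winners}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $\int_0^\infty\beta<\infty$, then almost surely exactly $K$ neurons spike infinitely often, each with asymptotic rate $R_K/K$.
\item If $\int_0^\infty\beta=\infty$, then almost surely, for every set $A$ of $K$ neurons, there are times $t_n\to\infty$ such that $N^i_{t_n}/t_n\to(R_K/K)\one_{\{i\in A\}}$ for all $i$. In particular no ratio $N^i_t/t$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two consequences of Theorem \ref{th:capacity}. First, fix $L\ge y_0$ with $\pi_K(|x|<L)>0$. Then $\{t:U(X_t)<L\}$ almost surely has positive lower density. Second, $\pi_{A}(\beta(x_i))=(R_K/K)\one_{\{i\in A\}}$ when $|A|=K$. So by \eqref{eq:rates}, if $|A|=K$ and $N^i_{t_n}/t_n\to0$ for all $i\notin A$, then $\Pi_{t_n}\to\pi_A$ and $N^i_{t_n}/t_n\to R_K/K$ for all $i\in A$.

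(1) Let $U(x)\le L$, and let $A$ be the set of the $K$ lowest neurons. We show that the probability that no other neuron ever spikes is bounded below, uniformly in $x$. By L\'evy's zero--one law, at most $K$ neurons then spike infinitely often, and the second consequence above completes the proof.

Run the neurons of $A$ as an autonomous network, with spike count $N^A_t$. For $i\notin A$, let $\xi^i_t$ be the state of a neuron which starts from $x_i$, receives these spikes and never spikes itself. The probability in question is
$$\E\exp\Big(-\sum_{i\notin A}\int_0^\infty\beta(\xi^i_t)dt\Big).$$
Choose $u_0$ with $\alpha\le a+v/3$ on $[u_0,\infty)$. Let $\nu$ be the Doeblin measure of the network of size $K$. Since $\theta N^A_t/t\to a+v$, there is $u_1$ such that, starting from $\nu$,
$$\PP\big(\theta N^A_t\ge(a+2v/3)t-u_1\text{ for all }t\big)\ge1/2 .$$
Choose $l$ with $l\theta>u_0+u_1+2\|\alpha\|_\infty$. With probability bounded below, the spikes of $A$ during $[0,1]$ form $l$ rounds with resets at most $y_0$. Then $\xi^i_2>u_0+u_1$, and by Lemma \ref{lem:doeblin} the conditional law of the states of $A$ at time $2$ is at least $\varepsilon\nu$. So with probability bounded below, $\xi^i_{2+t}>u_0+vt/3$ for all $t\ge0$ and $i\notin A$. On this event each integral is at most $2\beta(0)+\frac3v\int_0^\infty\beta$.

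(2) Let $\mathcal A$ be the random family of the sets $A$ of size $K$ such that $\liminf t^{-1}\sum_{i\notin A}N^i_t=0$. It is invariant under time shifts. It suffices to show that almost surely $\mathcal A$ is non-empty and stable under all permutations.

\emph{The family is not empty.} By Theorem \ref{th:beta}, for $\delta>0$ the shift-invariant event $\{\limsup X^{(K+1)}_t/(vt)\ge1-\delta\}$ has probability at least $\PP(Z_1>1-\delta)^m>0$ from every point. By L\'evy's zero--one law it is almost sure. So there are a set $A$ of size $K$ and times $t_n\to\infty$ with $\liminf X^i_{t_n}/(vt_n)\ge1$ for all $i\notin A$.

Let $\tau^i_t$ be the last spike time of $i$ in $[0,t]$, or $0$ if there is none. Given $\delta>0$, choose $u_0$ with $\alpha\ge a-\delta$ on $[u_0,\infty)$. Let $s$ be the supremum of $\tau^i_t$ and of the times in $[0,t]$ at which $X^i\le u_0$. The largest reset up to time $t$ is $o(t)$, so $X^i_s=o(t)$, and
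$$X^i_t\le X^i_s+\theta(\bar N_t-\bar N_s)-(a-\delta)(t-s)\le(v+\delta)(t-\tau^i_t)+o(t).$$
For $i\notin A$ this forces $\tau^i_{t_n}=o(t_n)$, and so $N^i_{t_n}=o(t_n)$. Thus $A\in\mathcal A$.

\emph{The family is symmetric.} Say that $j\neq i$ \emph{meets} $i$ at time $t$ if $j$ spikes at $t$ with a reset at most $y_0$ while $X^i_{t-}\le L$. Both states are then at most $L+\theta$. The function $\beta$ is non-increasing and not integrable, and $\{t:U(X_t)<L\}$ has positive lower density. Therefore, with $C$ as in \eqref{eq:growth},
\begin{equation}\label{eq:diverge}
\int_0^\infty\beta(Ct)\one_{\{U(X_t)<L\}}dt=\infty .
\end{equation}
So $\int_0^\infty\beta(Ct)\one_{\{X^i_t\le L\}}dt=\infty$ for some random $i$. For each $j\ne i$, the compensator of the number of meetings of $j$ with $i$ then diverges by \eqref{eq:growth}. Hence almost surely some neuron $i$ is met infinitely often by each of the others.

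Now fix $i\ne j$, their transposition $\sigma$, and a family $\mathfrak a$ with $\sigma\mathfrak a\ne\mathfrak a$. The function $w_{\mathfrak a}(x)=\PP_x(\mathcal A=\mathfrak a)$ satisfies $w_{\mathfrak a}=P_1w_{\mathfrak a}$ and $w_{\mathfrak a}(\sigma x)=w_{\sigma\mathfrak a}(x)$. Lemma \ref{lem:doeblin} for the set $\{i,j\}$ gives
$$|w_{\mathfrak a}(x)-w_{\sigma\mathfrak a}(x)|\le1-\varepsilon\qquad\text{if }x_i,x_j\le L+\theta .$$
On the event that $\mathcal A=\mathfrak a$ and $j$ meets $i$ infinitely often, martingale convergence gives $w_{\mathfrak a}(X)\to1$ and $w_{\sigma\mathfrak a}(X)\to0$ along the meeting times. This event is therefore negligible. So almost surely, for some $i$, the family $\mathcal A$ is stable under all transpositions $(i\,j)$. These generate the symmetric group.
\end{proof}

When $c=0$, the only size not covered by Theorem \ref{th:main} is $K+1$. We can now settle it.

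\begin{corollary}
Under Assumptions \ref{A1} and \ref{A2}, the network of size $K+1$ is null recurrent if $\int_0^\infty\beta=\infty$, and transient otherwise.
\end{corollary}

\begin{proof}
In the first case, \eqref{eq:diverge} shows that the highest neuron spikes infinitely often with a reset at most $y_0$ while $U<L$. Just afterwards $|X|\le L+K\theta+y_0$. In the second case some neuron $i$ stops spiking, so $\int_0^\infty\beta(X^i_t)dt<\infty$. For large $t$ we have $X^i_s\le X^i_t+\|\alpha\|_\infty$ on $[t-1,t]$, and it follows that $X^i_t\to\infty$.
\end{proof}

\section{Some computations of the capacity}

Only Assumption \ref{A1} is in force in this section. Since $R_k\le k\beta(0)$,
\begin{equation}\label{eq:lower}
K\ge\frac{a+c}{\theta\beta(0)} .
\end{equation}
The rate $R_1$ does not depend on $\theta$. So for large $\theta$ we have $K=1$ and $\kappa<1/2$, and three neurons already form a transient network.

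\begin{example}{\bf (An explicit phase diagram)}
Let $a,c>0$, let $F$ be any law with all its moments, and take
$$\alpha(u)=\frac{au}{1+u},\qquad\beta(u)=\frac c{1+u},\qquad\theta_c=1+\E(Y)+\frac ac .$$
Then $g=a+c+(\theta-\theta_c)\beta$. Whenever $\pi_k$ exists, \eqref{eq:balance} gives
$$R_k=\frac{k(a+c)}{\theta_c+(k-1)\theta}.$$
So $K=\infty$ if $\theta<\theta_c$. If $\theta>\theta_c$, then $K=1$ and $v=(a+c)\theta/\theta_c-a>c$. Put
$$\theta_N=\theta_c\Big(1+\frac c{(a+c)(N-2)}\Big)\quad(N\ge3),\qquad\theta_2=\infty .$$
A network of $N\ge2$ neurons is ergodic for $\theta<\theta_c$, null recurrent for $\theta_c<\theta<\theta_N$, and transient for $\theta>\theta_N$. In the last two phases, every neuron satisfies $\liminf N^i_t/t=0$ and $\limsup N^i_t/t=(a+c)/\theta_c$.
\end{example}

The intermediate capacities, which have no counterpart in Cottrell's fully connected model, all occur.

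\begin{proposition}\label{prop:plateau}
Let $k\ge1$ and $(k-1)\theta\beta(0)<a+c<k\theta\beta(0)$. Replace $\beta$ by $\beta_L(u)=\beta((u-L)_+)$. For all large $L$ we have $K=k$ and $\theta R_K>a+c$.
\end{proposition}

\begin{proof}
The constants $a,c,\beta(0)$ are unchanged, so $K\ge k$ by \eqref{eq:lower}. In the network of size $k$ take $V=(1+x_1)^p$ with $p\in(1,2)$. Since $\beta\le\beta_L\le\beta(0)$,
$$GV\le C+(1+x_1)^{p-1}\big[p\big((k-1)\theta\beta(0)-a\big)-c+o(1)\big],$$
where $o(1)$ is a bounded function of $x_1$ which vanishes at infinity, and neither it nor $C$ depends on $L$. For $p$ close to $1$ we get $GV\le C-\varepsilon x_1^{p-1}$. Averaging over time gives $\pi_k(x_1>L)\le CL^{1-p}$. Hence $R_k\to k\beta(0)$ as $L\to\infty$.
\end{proof}

Our last result concerns Cottrell's constant drift. With deterministic spiking, weak inhibition lets any number of neurons coexist. With random spiking at the following rates, the capacity is always finite.

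\begin{proposition}\label{prop:finite}
Suppose that $\alpha=a$ on $(0,\infty)$, that $F$ is carried by $[0,y^*]$, that $c=0$, and that $\beta(u)\ge\beta_1e^{-\ell u}$ for some $\beta_1,\ell>0$. Then $K<\infty$ for every $\theta>0$, and
$$\frac a{\beta(0)}\le\liminf_{\theta\to0}\theta K\le\limsup_{\theta\to0}\theta K\le\frac a{\beta(y^*)} .$$
\end{proposition}

\begin{proof}
The lower bound is \eqref{eq:lower}. For $N\ge1$ and $\lambda,B>0$ put
$$e_i=e^{\lambda(x_i-y^*)},\qquad\Sigma=B+\sum_ie_i,\qquad V=\frac{\log\Sigma}\lambda,\qquad\theta_\lambda=\frac{1-e^{-\lambda\theta}}\lambda .$$
The function $V$ is Lipschitz and $\dot V\le-a+a(B+N)/\Sigma$. After a spike of $i$, the new value of $\Sigma$ is at most $e^{\lambda\theta}(\Sigma-\lambda\theta_\lambda B+1-e_i)$. With $z=\max_ix_i$, the inequality $\log(1+t)\le t$ gives
\begin{equation}\label{eq:softmax}
\Sigma\,(GV-\theta\Lambda+a)\le a(B+N)+\frac{N\beta(0)}\lambda-BN\theta_\lambda\beta(z)-\frac{\beta(z)e^{\lambda(z-y^*)}}\lambda .
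\end{equation}
If the right side is negative for all $z\ge0$, then $K\le N$. Indeed, otherwise $\pi_N$ exists and $\theta R_N<a$, whereas Lemma \ref{lem:balance} gives $0=\pi_N(GV)\le\theta R_N-a$.

For fixed $\theta$ take $\lambda=3\ell$ and $B=N$. The positive terms in \eqref{eq:softmax} are $O(N)$. The negative terms have total size at least a constant times $N^2\beta(z)+\beta(z)^{-2}\ge N^{4/3}$. So $K\le N$ for large $N$.

For $\theta\to0$, fix $\delta>0$ and take $\lambda=\theta^{-1/2}$, $N=\lceil(1+\delta)a/(\theta\beta(y^*+\delta))\rceil$ and $B=N^2$. Then $\theta_\lambda\sim\theta$, and the positive terms are $(a+o(1))B=O(\lambda^4)$. If $z\le y^*+\delta$, the first negative term has size at least $(1+\delta+o(1))aB$. If $z>y^*+\delta$, the second has size at least $\lambda^{-1}\beta_1e^{-\ell y^*}e^{(\lambda-\ell)\delta}$. So $K\le N$ for small $\theta$, and we let $\delta\to0$.
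\end{proof}

\begin{remark}
For a constant drift and $F=\delta_0$, condition \eqref{eq:gon} says that $N\le\lceil a/(\theta\beta(0))\rceil$. When $c=0$, this bound equals $K$ for the rates of Proposition \ref{prop:plateau}, and it is equivalent to $K$ as $\theta\to0$ for the rates of Proposition \ref{prop:finite}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ben} Bena\"im, M.: Stochastic persistence. arXiv:1806.08450 (2018).

\bibitem{CPY} Carmona, P., Petit, F., Yor, M.: Beta-gamma random variables and intertwining relations between certain Markov processes. Rev. Mat. Iberoamericana 14 (1998) 311--367.

\bibitem{Cot} Cottrell, M.: Mathematical analysis of a neural network with inhibitory coupling. Stochastic Process. Appl. 40 (1992) 103--126.

\bibitem{FMM} Fayolle, G., Malyshev, V. A., Menshikov, M. V.: Topics in the Constructive Theory of Countable Markov Chains. Cambridge University Press (1995).

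\bibitem{Fel} Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley (1971).

\bibitem{FRST} Fricker, C., Robert, P., Saada, E., Tibi, D.: Analysis of some networks with interaction. Ann. Appl. Probab. 4 (1994) 1112--1128.

\bibitem{Gon} Goncalves, B.: An interacting neuronal network with inhibition: theoretical analysis and perfect simulation. MathematicS In Action 12 (2023) 3--22. arXiv:2110.06714.

\bibitem{GG} Goncalves, B., Gresland, P.: Perfect simulation for interacting Hawkes processes with variable length memory. arXiv:2209.09143 (2022).

\bibitem{GM} Goncalves, B., Mauffret, L.: Perfect simulation for interacting Hawkes processes with reset-induced variable length memory. arXiv:2605.13519 (2026).

\bibitem{Haw} Hawkes, J.: Intersections of Markov random sets. Z. Wahrsch. Verw. Gebiete 37 (1977) 243--251.

\bibitem{KMR} Karpelevich, F. I., Malyshev, V. A., Rybko, A. N.: Stochastic evolution of neural networks. Markov Process. Related Fields 1 (1995) 141--161.

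\bibitem{MT2} Meyn, S. P., Tweedie, R. L.: Stability of Markovian processes II: continuous-time processes and sampled chains. Adv. Appl. Probab. 25 (1993) 487--517.

\bibitem{MT3} Meyn, S. P., Tweedie, R. L.: Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. Adv. Appl. Probab. 25 (1993) 518--548.

\bibitem{Pra} Prasolov, T.: Stochastic stability of a system of perfect integrate-and-fire inhibitory neurons. arXiv:1809.08878 (2018).

\end{thebibliography}
\end{document}
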